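# Exact Learning Curves of Random Convolutional Features on General Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the training and generalization errors of a linear readout trained on a layer of random convolutional filters, when the number of features is comparable to the number of samples. Because of weight sharing, the $P$ features computed by one filter are dependent. We prove that the network is equivalent to a kernel machine perturbed by a Gaussian process. The kernel and the process are specified by two $P\times P$ matrices, which form the unique solution of an explicit system. The result covers the ReLU activation, the logistic loss, arbitrary dependence among the patches of an image, and every polynomial scaling of the sample size in the patch dimension. It allows $P$ to grow as a small power of the sample size. As consequences, we obtain Gaussian equivalence for convolutional features, and we show that convolutional and locally connected layers with the same infinite-width kernel have different errors at leading order.

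## 1 Introduction

A random feature model [22] fixes a hidden layer at random and trains a linear readout. Its errors are known exactly in several high-dimensional regimes [9, 12, 13, 17], mostly for fully connected layers. On images, random features are usually convolutional [24, 25]: each filter is applied to every patch, and the readout sees the response at several locations. At infinite width and without pooling, this weight sharing has no effect, since a convolutional layer has the same kernel as a locally connected layer with independent filters at each location [20]. We ask what the errors of the convolutional model are when the number of features is comparable to the sample size, and whether weight sharing matters there.

Two difficulties arise. The features produced by one filter are dependent, and their joint covariance across images and locations has no product structure. Also, patches are small compared with the dataset, and in this regime replacing the *samples* by Gaussian vectors can give wrong answers [26].

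We solve the problem in two steps. First, we hold the data fixed and remove the filters one at a time. Each is exchanged for a small deterministic kernel and a small Gaussian field, and the result is an approximate solution of a matrix fixed-point system. Second, we prove a comparison identity for this system, which gives uniqueness and stability with constants polynomial in $P$. The same identity converts the formula for the training error into one for the generalization error.

## 2 Related Works

Gaussian equivalence over the samples was proved for fully connected features by Hu and Lu [9], and under a central limit hypothesis on the features by Montanari and Saeed [18]. Mallory, Huang and Austern [14] allow blocks of dependent samples in logistic regression. Wen et al. [26] show that the equivalence can fail when the sample size is quadratic in the dimension, and correct it for Gaussian inputs. Non-Gaussian designs with independent samples are studied in [27]. We assume no central limit theorem for the data.

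For deterministic data and independent scalar features, ridge regression is equivalent to kernel regression with a larger ridge [10, 12]. Bosch, Panahi and Hassibi [7] prove universality for smooth convex losses by exchanging one hidden unit at a time and expanding around the dual solution. They require independent sub-Gaussian features with a kernel matrix of bounded norm. Our Lemma 5 is a version of their expansion for a block of dependent features, without those two boundedness conditions. Related leave-one-out arguments appear in [8].

Mei, Misiakiewicz and Montanari [16] analyze ridge regression with globally pooled features, which is the case $P=1$. Mori and Weber [28] describe online SGD in convolutional and locally connected networks. For Bayesian convolutional networks with learned filters, kernels reweighted by a matrix over pairs of locations have been predicted by non-rigorous methods [2, 4]. A kernel of that form appears below, with different equations. For the square loss, our first equation is of the type known for Gaussian block matrices [23]. To our knowledge, no exact error formula was available for convolutional random features with $P>1$ and a non-quadratic loss on general data.

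Our proof also borrows the Hamilton–Jacobi view of mean-field models [19], the use of an adaptive interpolation path [5], and the idea of reading fixed-point equations as optimality conditions in a Hilbert space [6].

### 2.1 Paper Outline

Section 3 defines the model. Section 4 states the equivalent model and the main theorems. Section 5 examines the effect of weight sharing. Complete proofs are in the appendices.

## 3 Setup and Assumptions

### 3.1 Convolutional Feature Model and Preliminaries

An input $x$ is a finite family of patches $x_v\in\mathbb R^d$, indexed by locations $v$. Fix an activation $\sigma$ and a pooling matrix $\Pi$ with $P$ rows. The choice $\Pi=I$ means no pooling. A filter $w\in\mathbb R^d$ produces the features
$$\phi(x;w)=P^{-1/2}\,\Pi\,\big(\sigma(\langle w,x_v\rangle)\big)_v\in\mathbb R^P .$$
With $k$ filters and readout weights $\theta_j\in\mathbb R^P$, the network is
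$$f_\theta(x)=k^{-1/2}\sum_{j=1}^k\langle\theta_j,\phi(x;w_j)\rangle .$$
Given inputs $x_1,\dots,x_n$ and losses $\ell_i=\ell(\cdot,y_i)$, the training error is
$$\mathcal E_{\rm train}=\frac1n\min_\theta\Big\{\sum_{i=1}^n\ell_i(f_\theta(x_i))+\frac12|\theta|^2\Big\}.\tag{1}$$
Any other ridge parameter can be absorbed in the losses. For the optimal predictor $\hat f$ and a test function $\chi$, the generalization error is $\mathcal E_{\rm gen}=\mathbb E_{x,y}\,\chi(\hat f(x),y)$, where $(x,y)$ is a new sample.

Let $\Phi=\Phi(w)$ be the $n\times P$ matrix with rows $\phi(x_i;w)$. For a $P\times P$ matrix $X$ and an $n\times n$ matrix $Y$, define
$$K_X(x,x')=\mathbb E_w\,\phi(x;w)^\top X\phi(x';w),\qquad \eta(Y)=\mathbb E_w\,\Phi^\top Y\Phi .$$
We also write $K_X$ for the matrix $\mathbb E\,\Phi X\Phi^\top$, so that $\operatorname{tr}(K_XY)=\operatorname{tr}(X\eta(Y))$. The infinite-width kernel is $K_I$. Throughout, $|\cdot|$ is the Euclidean or Hilbert norm and $\|\cdot\|$ is the operator norm.

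### 3.2 Necessary Assumptions

A single parameter $H\ge2$, which may grow with $n$, controls all constants.

- **A1.** The filters are independent $\mathcal N(0,I_d)$ vectors. The activation is 1-Lipschitz with $|\sigma(0)|\le1$. Patches have norm at most 1, and the rows of $\Pi$ have $\ell_1$ norm at most 1.
- **A2.** Each $\ell_i$ is nonnegative and $C^3$. For some $L\ge 1$, it satisfies $\ell_i(0)\le L$, $0\le\ell_i''\le L$ and $|\ell_i'''|\le L\ell_i''$.
- **A3.** The numbers $P$, $L$, $n/k$ and $k/n$ are at most $H$.

**Remark 1.** The last condition in A2 is Bach's self-concordance condition [3]. The logistic loss satisfies A2, as does the square loss with bounded labels. Strong convexity is not required.

**Definition 1.** Let $G_v$ be the Gram matrix of the normalized patches $x_{iv}/|x_{iv}|$, $i\le n$, with $0/0=0$. The inputs are *$(m,H)$-regular* if the entrywise power satisfies $\|G_v^{\circ m}\|\le H$ for every $v$.

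**Remark 2.** Regularity only compares patches at the same location, so the patches of one image may overlap or coincide. It holds with $H=2$ if the off-diagonal entries of each $G_v$ are at most $n^{-1/m}$ in absolute value. For patch directions that are uniform on the sphere, it therefore holds with high probability, for a fixed $m$, whenever $n$ and the number of locations are polynomial in $d$. The norm of $K_I$ may be of order $n$.

## 4 Universality

The *Gaussian model* replaces the maps $\phi(\cdot;w_j)$ by $k$ independent $\mathbb R^P$-valued Gaussian processes with the same mean and covariance. We show that both models are described by the following kernel problem.

### 4.1 The Equivalent Kernel Model

Let $Q,B$ be positive semidefinite $P\times P$ matrices. Draw a centered Gaussian process $g$ with covariance $K_B$, and set
$$f_*=g+\operatorname*{argmin}_u\Big\{\sum_i\ell_i\big(g(x_i)+u(x_i)\big)+\frac12\|u\|_{K_Q}^2\Big\},$$
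where $\|\cdot\|_{K_Q}$ is the reproducing kernel norm. Put
$$\alpha_i=-\ell_i'(f_*(x_i)),\qquad D=\operatorname{diag}\ell_i''(f_*(x_i)),\qquad R=D(I+K_QD)^{-1},$$
$$A=\frac1k\,\eta(\mathbb E R),\qquad S=\frac1k\,\eta(\mathbb E\,\alpha\alpha^\top).\tag{2}$$
The matrices $Q$ and $B$ are required to satisfy
$$Q=(I+A)^{-1},\qquad B=QSQ.\tag{3}$$

**Theorem 1.** *Under A1 and A2, system (3) has exactly one positive semidefinite solution.*

The proof is in Appendix B. For this solution, define
$$\mathcal E^*_{\rm train}=\frac1n\,\mathbb E_g\sum_i\ell_i(f_*(x_i))+\frac{k}{2n}\operatorname{tr}B,\qquad \mathcal E^*_{\rm gen}=\mathbb E_g\mathbb E_{x,y}\,\chi(f_*(x),y).$$

### 4.2 Training Error

**Theorem 2.** *Suppose that A1–A3 hold, and let the inputs be deterministic and $(m,H)$-regular. There are $C,c>0$, depending only on $m$, such that*
$$\mathbb E\,\big|\mathcal E_{\rm train}-\mathcal E^*_{\rm train}\big|\le CH^Cn^{-c}.$$
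*The same bound holds for the Gaussian model.*

**Corollary 1.** *In place of A2, let the losses be nonnegative, convex and 1-Lipschitz, with $\ell_i(0)\le1$, as for the hinge loss. Theorem 2 remains true, with other constants, when $\mathcal E^*_{\rm train}$ is computed for the losses convolved with a logistic density of scale $n^{-c}$.*

*Proof.* The logistic density of scale $s$ satisfies $p_s\le1/(4s)$ and $|p_s'|\le p_s/s$. The convolved losses therefore satisfy A2 with $L=O(1/s)$, and they differ from the original ones by $O(s)$ uniformly. Apply Theorem 2 with $s$ a small negative power of $n$. ∎

#### 4.2.1 Proof Sketch

Consider a hybrid problem with $t$ filters, an extra kernel $K_Q$, and a Gaussian field of covariance $K_B$. Up to scaling, the gradient of its expected value in $(Q,B)$ is $(-S,A)$. One more filter lowers that value by about $\frac12\operatorname{tr}S(I+A)^{-1}$. The value thus approximately solves a Hamilton–Jacobi equation. We follow a characteristic from $k$ filters down to none. The gradient is nearly constant along it, so the endpoint nearly solves (3). The comparison identity of Lemma 3 then relates the endpoint to the exact solution. Appendix C gives the details.

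### 4.3 Generalization Error

**Theorem 3.** *Fix $m$, $L$, a compact label set $\mathcal Y$, and a continuous loss such that every $\ell(\cdot,y)$ satisfies A2 and $\ell''(0,y)\ge1/L$. There is $c_0=c_0(m)>0$ with the following property.*

*Let the samples be i.i.d. from a distribution that may depend on $n$. Suppose that A1 and A3 hold with $H\le n^{c_0}$, and that $2n$ samples are $(m,H)$-regular with probability tending to one. Then, for every continuous $\chi:[-\infty,\infty]\times\mathcal Y\to\mathbb R$,*
$$\mathcal E_{\rm gen}-\mathcal E^*_{\rm gen}\to0\quad\text{in probability}.$$
*The same holds for the Gaussian model.*

The theorem identifies the joint law of the test prediction and the label, with no model for how labels depend on inputs. In particular, it gives the classification error whenever the law of $f_*(x)$ does not accumulate mass at zero.

#### 4.3.1 Proof Sketch

We add a second sample to the objective with a vanishing weight. Two choices of its loss, differing by $\chi$, express the test error as a difference quotient of training errors. Theorem 2 applies to both. The comparison identity and a Rademacher bound show that the added sample barely changes the predictions of either model. Appendix D gives the details.

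## 5 Analysis of Weight Sharing

For the square loss $\ell_i(f)=(f-y_i)^2/(2\lambda)$, we have $R=(\lambda I+K_Q)^{-1}$, and the equation for $Q$ separates:
$$Q^{-1}=I+\frac1k\eta\big((\lambda I+K_Q)^{-1}\big),\qquad \mathcal E^*_{\rm train}=\frac1{2n}\,y^\top(\lambda I+K_Q)^{-1}y.\tag{4}$$
To get the second formula, note that the kernel problem has expected value $\frac12y^\top Ry+\frac k2\operatorname{tr}AB$. This also equals $\mathbb E\sum_i\ell_i+\frac k2\operatorname{tr}QS$, and (3) gives $\operatorname{tr}QS-\operatorname{tr}AB=\operatorname{tr}B$.

When $P=1$, finite width only rescales the kernel. When $P>1$, it can change its shape. To see this, we compare with the locally connected layer. That layer is itself a case of our model, obtained by replacing each patch $x_v$ by $e_v\otimes x_v$.

Take two locations, no pooling, and the $n$ images $(e_i,-e_i)$ and $(-e_i,e_i)$ for $i\le n/2$. The two images of a pair are shifts of each other. Let $\sigma(z)=\max(z,0)-(2\pi)^{-1/2}$. Its even and odd parts have Gaussian variances $c_+=(1-2/\pi)/4$ and $c_-=1/4$.

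**Proposition 1.** *Use the square loss with labels $\pm1$, and let $n\to\infty$ with $\lambda$ and $n/k$ fixed. The two architectures have the same kernel $K_I$. If the labels are invariant under the shift, the convolutional model has strictly smaller limiting training error. If the shift flips the labels, it has strictly larger limiting training error.*

*Proof.* In both models, $K_I$ has eigenvalue $2c_+$ on shift-invariant vectors and $2c_-$ on their orthogonal complement. Let
$$F(q,c)=q+\frac nk\cdot\frac{qc}{\lambda+2qc}.$$
For the convolutional model, (4) is solved by $Q=\operatorname{diag}(q_+,q_-)$ in the basis $(1,\pm1)/\sqrt2$, where $F(q_\pm,c_\pm)=1$. For the locally connected model, it is solved by $Q=qI$, where $F(q,c_+)+F(q,c_-)=2$.

Since $F$ increases strictly in both arguments and $c_+<c_-$, we have $q_+>q>q_-$. By Theorem 2, the two limiting errors are $\frac12(\lambda+2q_\pm c_\pm)^{-1}$ and $\frac12(\lambda+2qc_\pm)^{-1}$, with the sign given by the labels. ∎

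## 6 Conclusion

A finite bank of random filters acts like a kernel machine with Gaussian noise, in which pairs of locations are reweighted by the solution of (3). This gives the training error on regular deterministic data and the test error for bounded test functions on i.i.d. data. It also shows that weight sharing affects the errors at leading order. Our results concern one random layer with a ridge penalty, and the permitted power in $P\le n^{c_0}$ is small. The largest range of $P$ in which (3) is valid remains open.

## Appendix A. Technical Lemmas

We write $a\lesssim b$ for $a\le CH^Cb$. The constants $C,c>0$ depend only on $m$ and may change between lines.

Entrywise multiplication by a positive semidefinite matrix with diagonal at most 1 does not increase the operator norm. Hence $\|G_v^{\circ j}\|\le H$ for all $j\ge m$, and we may assume that $m$ is even. Put
$$\varepsilon_0=n^{-1/(2m)},\qquad \nu=2+\frac1{2m}.$$

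**Lemma 1.** *The following hold for the network and for the Gaussian model. Parts (b)–(d) assume regularity.*

*(a) $\mathbb E|\phi(x;w)|^2\le4$, and every moment of $|\phi(x;w)|$ is bounded by a constant depending only on its order.*

*(b) $\Phi$ is a function of a standard Gaussian vector with Lipschitz constant at most $\sqrt{Hn}\,\varepsilon_0$ in Frobenius norm.*

*(c) If $\|Y\|\le1$, then $\mathbb E\|\Phi^\top Y\Phi-\eta(Y)\|\lesssim n\varepsilon_0$.*

*(d) $\mathbb E|\Phi^\top a|^\nu\lesssim(|a|^2+a^\top K_Ia)^{\nu/2}$ for all $a\in\mathbb R^n$.*

*Proof.* Part (a) follows from A1. For a unit vector $a$, Hölder's inequality gives
$$a^\top G_va\le\Big(\sum_{ij}|a_ia_j|(G_v)_{ij}^m\Big)^{1/m}\Big(\sum_{ij}|a_ia_j|\Big)^{1-1/m}\le Hn^{1-1/m}.$$
The Lipschitz constant of $\Phi$ is at most $\max_v\|G_v\|^{1/2}$, which proves (b). Part (c) follows from (a), (b) and the Gaussian Poincaré inequality, applied to each entry.

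For (d), normalize $|a|^2+a^\top K_Ia=1$, and let $F$ be one coordinate of $\Phi^\top a$. Then $\|F\|_{L^2}\le1$. Moreover, $F$ is a combination, with coefficients of $\ell_1$ norm at most 1, of the functions
$$F^v=\sum_ia_i\,\sigma_{iv}\big(\langle w,x_{iv}/|x_{iv}|\rangle\big),\qquad \sigma_{iv}(z)=\sigma(|x_{iv}|z).$$
Let $O_s$, $0<s\le1$, be the Ornstein–Uhlenbeck semigroup. Splitting by Hermite degree, write $F=F_1+F_2$ with
$$F_1=O_sF+(I-O_s)F_{<m},\qquad F_2=(I-O_s)F_{\ge m}.$$

Fix $v$. The normalized Hermite coefficients $c_{ij}$ of $\sigma_{iv}$ satisfy $\sum_jjc_{ij}^2\le1$. For $j\ge m$, the degree-$j$ part of $F^v$ has squared norm at most $H\sum_ia_i^2c_{ij}^2$. Since $(1-e^{-js})^2\le js$, we obtain $\mathbb EF_2^2\le Hs$.

Next, $\|(O_s\sigma_{iv})^{(m)}\|_\infty\le Cs^{-(m-1)/2}$, so regularity gives $\|\nabla^mO_sF\|_{\rm HS}\le C\sqrt H\,s^{-(m-1)/2}$ pointwise. Also $\|\mathbb E\nabla^jO_sF\|_{\rm HS}\le\sqrt{j!}$. As in [1], we apply $m$ times the Gaussian inequality $\|U-\mathbb EU\|_{L^4}\le C\|\nabla U\|_{L^4({\rm HS})}$ for Hilbert-valued $U$ [21]. Hypercontractivity handles the polynomial $(I-O_s)F_{<m}$. Together these give $\mathbb EF_1^4\lesssim s^{-2(m-1)}$.

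For $r\ge1$, the choice $s=r^{-1/m}$ yields $\Pr(|F|>r)\lesssim r^{-2-1/m}$, which proves (d).

In the Gaussian model, (a) and (d) follow from equivalence of Gaussian moments. The Poincaré inequality bounds the covariance of the original $\Phi$ by $Hn\varepsilon_0^2$ in operator norm. This gives (b), and hence (c). ∎

For $K\succeq0$ and $g\in\mathbb R^n$, define
$$\mathcal V(K,g)=\min_\beta\Big\{\tfrac12\beta^\top K\beta+\sum_i\ell_i\big((g+K\beta)_i\big)\Big\}.$$
The optimal fitted vector $f$ is unique. With $\alpha_i=-\ell_i'(f_i)$, it satisfies $f=g+K\alpha$. Set
$$D=\operatorname{diag}\ell_i''(f_i),\qquad M=(I+KD)^{-1},\qquad R=DM,$$
so that $M=I-KR$.

**Lemma 2.** *Under A2,*
$$\frac{|\alpha|^2}{2L}+\frac12\alpha^\top K\alpha\le\mathcal V\le2L(n+|g|^2),\tag{5}$$
$$0\preceq RKR\preceq R\preceq LI,\quad K^{1/2}RK^{1/2}\preceq I,\quad MKM^\top\preceq K,\quad |M^\top e_i|\le1+\sqrt{LK_{ii}}.\tag{6}$$
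*The differentials in $(K,g)$ are*
$$d\mathcal V=-\alpha^\top dg-\tfrac12\alpha^\top dK\,\alpha,\qquad d\alpha=-R(dg+dK\,\alpha),\qquad dR=-R\,dK\,R+M^\top dD\,M,\tag{7}$$
*and $|dD_{ii}|\le L|d\alpha_i|$. In particular, $\mathcal V$ is convex in $(K,g)$.*

*Proof.* A nonnegative $L$-smooth function satisfies $\ell'^2\le2L\ell$. This gives the lower bound in (5), and the choice $\beta=0$ gives the upper bound.

The matrix inequalities in (6) follow from
$$R=D^{1/2}(I+D^{1/2}KD^{1/2})^{-1}D^{1/2},\qquad MK^{1/2}=K^{1/2}(I+K^{1/2}DK^{1/2})^{-1}.$$
The last bound follows from $|RKe_i|\le\|RK^{1/2}\|\sqrt{K_{ii}}$.

Differentiating $\alpha+\ell'(g+K\alpha)=0$, whose Jacobian $I+DK$ is invertible, gives (7). The bound on $dD$ is the last condition in A2. The second derivative of $\mathcal V$ along a line is $(dg+dK\alpha)^\top R(dg+dK\alpha)\ge0$. ∎

## Appendix B. Proof of Theorem 1

For any $Q,B\succeq0$, form $g,f=f_*,\alpha,A,S$ as in Section 4.1. With $\Phi$ independent of $g$, put
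$$T=(I+A)^{-1},\qquad h=\Phi^\top\alpha/\sqrt k,\qquad\theta=Th,\qquad B^\sharp=\mathbb E\,\theta\theta^\top=TST.$$
We call this collection $\mathfrak s$ a *$\delta$-solution* if $\|Q-T\|_F+\|B-B^\sharp\|_F\le\delta$. For any family of losses $\bar\ell$, let
$$J_{\bar\ell}(\mathfrak s)=\mathbb E\sum_i\bar\ell_i(f_i)+\frac k2\,\mathbb E|\theta|^2.$$
Write $\operatorname{Br}_i(b,a)=\ell_i(b)-\ell_i(a)-\ell_i'(a)(b-a)\ge0$.

### B.1 The Comparison Identity

**Lemma 3.** *Let $\mathfrak s$ and $\tilde{\mathfrak s}$ be $\delta$-solutions on the same inputs, for losses $\ell$ and $\tilde\ell$ satisfying A2. There is a matrix $X$ with*
$$\begin{pmatrix}B&X\\X^\top&\tilde B\end{pmatrix}\succeq0\tag{8}$$
*for which the following holds. If $(g,\tilde g)$ is jointly Gaussian with cross-covariance $K_X$, and $h,\tilde h$ use the same $\Phi$, then*
$$J_\ell(\tilde{\mathfrak s})-J_\ell(\mathfrak s)=\mathbb E\sum_i\operatorname{Br}_i(\tilde f_i,f_i)+\frac k2\,\mathbb E|\tilde\theta-\theta|^2+e.\tag{9}$$
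*If $\delta=0$, then $e=0$ and $X=\mathbb E\,\theta\tilde\theta^\top$. If A3 holds and $\delta\le1/(CH^C)$, then $\operatorname{tr}S\lesssim1$ and $|e|\lesssim n\sqrt\delta$.*

*Proof.* Every $X$ satisfying (8) defines a coupling. To construct it, factor the matrix in (8) as $\binom N{\tilde N}\binom N{\tilde N}^\top$, where $N,\tilde N$ are $P\times2P$. Let $\gamma_1,\dots,\gamma_{2P}$ be independent centered Gaussian processes with the second moments of $\phi$, and set
$$g(x)=\sum_a\langle\gamma_a(x),Ne_a\rangle,\qquad\tilde g(x)=\sum_a\langle\gamma_a(x),\tilde Ne_a\rangle.\tag{10}$$
Since $\tilde f=\tilde g+K_{\tilde Q}\tilde\alpha$ and $\partial\alpha/\partial g=-R$, Gaussian integration by parts gives
$$\mathbb E\langle\alpha,\tilde f\rangle=k\,\mathbb E\langle h,\tilde Q\tilde h\rangle-k\operatorname{tr}(AX).\tag{11}$$

First apply (11) with $\tilde{\mathfrak s}=\mathfrak s$ and $X=B$. Convexity gives $\ell_i(f_i)+\alpha_if_i\le\ell_i(0)$, so for all $Q,B\succeq0$,
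$$\mathbb E\sum_i\ell_i(f_i)+k\operatorname{tr}(QS)-k\operatorname{tr}(AB)\le Ln.\tag{12}$$
We have $\operatorname{tr}(TS)-\operatorname{tr}(AB^\sharp)=\operatorname{tr}B^\sharp$ and $\operatorname{tr}A\le4Ln/k$. For a $\delta$-solution, it follows that
$$(1+\operatorname{tr}A)^{-2}\operatorname{tr}S\le\operatorname{tr}B^\sharp\le Ln/k+\delta(\operatorname{tr}S+\operatorname{tr}A).$$
This proves $\operatorname{tr}S\lesssim1$, and likewise $\operatorname{tr}\tilde S\lesssim1$.

The set $\mathcal X$ defined by (8) is compact and convex. Send $X\in\mathcal X$ to the Frobenius projection onto $\mathcal X$ of $X^\sharp=\mathbb E\,\theta\tilde\theta^\top$, computed under the coupling defined by $X$. This map is continuous, so Brouwer's theorem gives a fixed point $X$.

Being a matrix of cross moments, $X^\sharp$ equals $(B^\sharp)^{1/2}U(\tilde B^\sharp)^{1/2}$ for some $\|U\|\le1$. The matrix $B^{1/2}U\tilde B^{1/2}$ lies in $\mathcal X$, and $\|B^{1/2}-(B^\sharp)^{1/2}\|\le\sqrt\delta$, with the same bound for $\tilde B$. Thus $\|X-X^\sharp\|_F\lesssim\sqrt\delta$, and $X=X^\sharp$ when $\delta=0$.

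Since $h=(I+A)\theta$, equation (11) now gives
$$\mathbb E\langle\alpha,\tilde f\rangle=k\,\mathbb E\langle h,\tilde\theta\rangle-k\,\mathbb E\langle A\theta,\tilde\theta\rangle+e_1=k\,\mathbb E\langle\theta,\tilde\theta\rangle+e_1.$$
Similarly, $\mathbb E\langle\alpha,f\rangle=k\,\mathbb E|\theta|^2+e_2$. Here $|e_1|+|e_2|\lesssim n\sqrt\delta$, and both errors vanish when $\delta=0$.

Expand the left side of (9) around $(f,\theta)$. Its linear terms are $-\mathbb E\langle\alpha,\tilde f-f\rangle+k\,\mathbb E\langle\theta,\tilde\theta-\theta\rangle=e_2-e_1$. The remaining terms are those in (9). ∎

### B.2 Existence and Uniqueness

Let $b=Ln/k+1$. The map
$$(Q,B)\mapsto(T,\omega B^\sharp),\qquad\omega=b/\max(b,\operatorname{tr}B^\sharp),$$
is a continuous self-map of $\{0\preceq Q\preceq I,\ B\succeq0,\ \operatorname{tr}B\le b\}$, so it has a fixed point. At that point, (12) gives $\operatorname{tr}B^\sharp\le Ln/k$. Hence $\omega=1$, and the point solves (3).

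Given two solutions, apply Lemma 3 in both orders. Their values of $J_\ell$ agree, so $\theta=\tilde\theta$ under the coupling. Therefore $B=\tilde B=X$ and $g=\tilde g$. Also $K_Q\alpha=\sqrt k\,\mathbb E_w\Phi\theta=K_{\tilde Q}\tilde\alpha$. Thus $f=\tilde f$ and $D=\tilde D$.

Let $r\ge1$ be the least number with $\tilde Q\preceq rQ$. Then $\tilde R\succeq R/r$, so $\tilde Q^{-1}\succeq I+A/r$. If $r>1$, the right side strictly dominates $Q^{-1}/r$, contradicting minimality. Hence $\tilde Q\preceq Q$, and by symmetry $\tilde Q=Q$. ∎

## Appendix C. Proof of Theorem 2

Both errors lie in $[0,L]$, by (1) and (12). We may therefore assume that $n$ is large and that $H$ is at most a sufficiently small power of $n$.

For $0\le t\le k$, consider the hybrid problem with
$$K=FF^\top+K_Q,\qquad F=k^{-1/2}[\Phi_1,\dots,\Phi_t],\qquad g\sim\mathcal N(0,K_B),$$
where $\Phi_j=\Phi(w_j)$ and $g$ is independent of the filters. Put $V_t(Q,B)=\mathbb E\,\mathcal V(K,g)/k$. Define $A_t,S_t$ by (2), with expectations over both the filters and $g$. By (7) and Gaussian integration by parts,
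$$\nabla V_t=\tfrac12(-S_t,A_t).\tag{13}$$

Fix $0<\tau\le1/4$, to be chosen later. If $Q\succeq\tau I$, then $K_I\preceq K/\tau$. If also $B\preceq I$, then (5) gives $\operatorname{tr}S_t\le b_0:=20H^2/\tau$. We work on the convex domain
$$\mathcal D=\{\tau I\preceq Q\preceq2I,\ \ \tau I\preceq B\preceq(b_0+2)I\}.$$
The symbols $\lesssim_\tau$ and $O_\tau$ hide a factor $C(H/\tau)^C$. By (5) and Lemma 1(a), on $\mathcal D$ we have
$$|\alpha|+|K^{1/2}\alpha|+\Big(\sum_iK_{ii}^2\Big)^{1/2}\lesssim_\tau\sqrt n\quad\text{in }L^4.\tag{14}$$

### C.1 Smoothness and Concentration

**Lemma 4.** *On $\mathcal D$, the gradient $\nabla V_t$ and its Lipschitz constant are $O_\tau(1)$, and*
$$\mathbb E\|\eta(R)/k-A_t\|\lesssim_\tau\varepsilon_0.$$
*Moreover, $\operatorname{Var}\mathcal E_{\rm train}\lesssim\varepsilon_0^2$.*

*Proof.* Boundedness follows from (6) and (14). Let $X$ be symmetric with $\|X\|\le1$. Then $\pm K_X\preceq K/\tau$, and $K_X$ has nuclear norm at most $4n$. Lemma 2 gives
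$$|d\operatorname{tr}(K_XR)|\le4n\|R\,dK\,R\|+\frac L\tau\Big(\sum_iK_{ii}^2\Big)^{1/2}|d\alpha|,\tag{15}$$
$$|d(\alpha^\top K_X\alpha)|\le\frac2\tau\,|K^{1/2}\alpha|\,|K^{1/2}d\alpha|.\tag{16}$$

First vary $(Q,B)$ in a unit direction, representing $g$ as $\sum_{a\le P}\langle\gamma_a,B^{1/2}e_a\rangle$. Since $B\succeq\tau I$, we have $|dg|\lesssim_\tau\sqrt n$ in $L^4$. Also $dK=K^{1/2}EK^{1/2}$ for some $\|E\|\le1/\tau$. By (6), (7) and (14),
$$\|R\,dK\,R\|\le L/\tau,\qquad|d\alpha|+|K^{1/2}d\alpha|\lesssim_\tau\sqrt n\quad\text{in }L^4.$$
The expectations of (15) and (16) are thus $O_\tau(n)$, which proves the Lipschitz bound.

Next vary the underlying standard Gaussian variables in a unit direction, writing $g=K_B^{1/2}z$ with $z$ standard. Lemma 1(b) gives $\|dF\|_F\lesssim\varepsilon_0$. We also have
$$dK=dF\,F^\top+F\,dF^\top,\qquad\|RF\|\le\sqrt L,\qquad\|RK_B^{1/2}\|\lesssim_\tau1.$$
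Uniformly over directions, it follows that
$$\|R\,dK\,R\|\lesssim\varepsilon_0,\qquad|d\alpha|\lesssim_\tau1+\varepsilon_0\big(|\alpha|+|K^{1/2}\alpha|\big).$$
By (14), (15) and the Poincaré inequality, $\operatorname{Var}\operatorname{tr}(K_XR)\lesssim_\tau n^2\varepsilon_0^2$. Summing over a basis of matrices $X$ proves the second claim.

Finally, in the original problem, $|d\mathcal V|=|\alpha^\top dF\,F^\top\alpha|\lesssim n\varepsilon_0$. The Poincaré inequality gives the last claim. ∎

### C.2 Adding One Filter

**Lemma 5.** *Uniformly on $\mathcal D$ and in $t<k$,*
$$k(V_{t+1}-V_t)=-\tfrac12\operatorname{tr}\big(S_t(I+A_t)^{-1}\big)+O_\tau(n^{-c}).$$

*Proof.* Let $\Phi$ be the new block, and put $h=\Phi^\top\alpha/\sqrt k$ and $\hat A=\Phi^\top R\Phi/k$. For $\theta\in\mathbb R^P$, write $z=\Phi\theta/\sqrt k$. The change in $\mathcal V$ is
$$\Delta=\min_\theta\big\{\tfrac12|\theta|^2-\langle h,\theta\rangle+W(\theta)\big\},$$
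where, with $b_i(y)=\operatorname{Br}_i(f_i+y,f_i)$,
$$W(\theta)=\mathcal V(K,g+z)-\mathcal V(K,g)+\alpha^\top z=\min_\beta\Big\{\tfrac12\beta^\top K\beta+\sum_ib_i\big((z+K\beta)_i\big)\Big\}.$$
Since $W\ge0$ and $W(0)=0$, we have $-\frac12|h|^2\le\Delta\le0$, and we may restrict to $|\theta|\le2|h|$.

For such $\theta$, let $u=Mz$. Then
$$\|u\|_\infty\le\zeta:=2|h|Y,\qquad Y=k^{-1/2}\max_i|\Phi^\top M^\top e_i|.$$
Since $z=u+KDu$, we also have
$$\theta^\top\hat A\theta=z^\top Du=u^\top Du+u^\top DKDu.$$

Suppose that $L\zeta\le1/4$. By A2, $b_i''(y)$ lies between $e^{-L|y|}D_{ii}$ and $e^{L|y|}D_{ii}$. Choosing $\beta=-Du$ gives
$$W(\theta)\le\tfrac12e^{L\zeta}\,\theta^\top\hat A\theta.$$
For a lower bound, observe that $D_{ii}u_iy-b_i(y)$ attains its maximum on $|y|\le2\zeta$. Hence, for all $y$,
$$b_i(y)\ge D_{ii}u_iy-\tfrac12e^{2L\zeta}D_{ii}u_i^2.$$
Substituting and minimizing over $\beta$ yields
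$$W(\theta)\ge\tfrac12(2-e^{2L\zeta})\,\theta^\top\hat A\theta.$$

Combine these two bounds with the trivial bound on $\Delta$ when $L\zeta>1/4$. Replacing $\hat A$ by $A_t$ with the resolvent identity, we get
$$\Big|\Delta+\tfrac12h^\top(I+A_t)^{-1}h\Big|\lesssim|h|^2\min(1,U),\qquad U=|h|Y+\|\hat A-A_t\|.$$

Now condition on the hybrid problem and apply Lemma 1(d) to $\alpha$ and to each $M^\top e_i$. By (6) and (14),
$$\mathbb E|h|^\nu\lesssim_\tau1,\qquad\mathbb EY^\nu\lesssim_\tau n^{1-\nu/2}.$$
Lemmas 1(c) and 4 give $\mathbb E\|\hat A-A_t\|\lesssim_\tau\varepsilon_0$. Thus $\mathbb EU\lesssim_\tau n^{-c}$, and Hölder's inequality gives
$$\mathbb E\,|h|^2\min(1,U)\le(\mathbb E|h|^\nu)^{2/\nu}(\mathbb EU)^{1-2/\nu}\lesssim_\tau n^{-c}.$$
Since $\mathbb E\,hh^\top=S_t$, the lemma follows. ∎

### C.3 Following a Characteristic

Let $\rho^2=n^{-c}$ be the rate in Lemma 5, with $c\le1$. We will choose $\tau\ge\rho$. For $p=(-S/2,A/2)$ with $S,A\succeq0$, put $T=(I+A)^{-1}$ and $\Theta(p)=-\frac12\operatorname{tr}(ST)$. Then
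$$\nabla\Theta(p)=(T,TST),\qquad\langle p,\nabla\Theta(p)\rangle-\Theta(p)=\tfrac12\operatorname{tr}(ATST).\tag{17}$$
Lemma 5 states that $k(V_{t+1}-V_t)=\Theta(\nabla V_t)+O_\tau(\rho^2)$. On the convex hull of the gradients (13), the first two derivatives of $\Theta$ are $O_\tau(1)$.

Let $\kappa$ be a smooth probability density on pairs of symmetric matrices, supported in the Frobenius ball of radius $\rho$, with $\int|\nabla\kappa|\lesssim1/\rho$. A product density has these properties. Put $\bar V_t=V_t*\kappa$ and $p_t=\nabla\bar V_t$. At every point $\xi$ whose $\rho$-ball lies in $\mathcal D$, Lemma 4 gives $\nabla p_t=O_\tau(1)$ and $\nabla^2p_t=O_\tau(1/\rho)$.

On that ball, Taylor's formula gives
$$\Theta(\nabla V_t)=\Theta(p_t(\xi))+\big\langle\nabla\Theta(p_t(\xi)),\nabla V_t-p_t(\xi)\big\rangle+O_\tau(\rho^2).$$
Convolving the equation of Lemma 5 with $\kappa$ and with $\nabla\kappa$, we obtain at $\xi$
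$$k(\bar V_{t+1}-\bar V_t)=\Theta(p_t)+O_\tau(\rho^2),\qquad k(p_{t+1}-p_t)=\nabla p_t\,\nabla\Theta(p_t)+O_\tau(\rho).\tag{18}$$

Define a path backwards in $t$ by
$$\xi_k=(2\tau I,2\tau I),\qquad\xi_t=\xi_{t+1}+\frac1k\nabla\Theta\big(p_t(\xi_{t+1})\big).$$
Expand $p_t$ and $\bar V_t$ around $\xi_{t+1}$, and use (18) and $1/k\lesssim\rho^2$. With $p=p_t(\xi_{t+1})$, this gives
$$p_t(\xi_t)-p_{t+1}(\xi_{t+1})=O_\tau(\rho/k),\tag{19}$$
$$\bar V_t(\xi_t)-\bar V_{t+1}(\xi_{t+1})=\frac1k\big(\langle p,\nabla\Theta(p)\rangle-\Theta(p)\big)+O_\tau(\rho/k).\tag{20}$$

Choose $\tau=n^{-c_1}$, with $c_1$ so small that $O_\tau(\rho)\lesssim\tau$. We check by backward induction that the $\rho$-neighborhood of the path stays in $\mathcal D$. By (17), both components of each increment are positive semidefinite, and the first is at most $I/k$. The second has norm at most $(b_0+1)/k$. This is because the matrix $S$ in $p_k(\xi_k)$ has norm at most $b_0$, and by (19) it has since changed by at most $O_\tau(\rho)\le1$.

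Let $(Q,B)=\xi_0$, and let $\mathfrak s$ be the associated collection from Appendix B. By (19), all gradients along the path equal $\nabla V_0(\xi_0)=\frac12(-S,A)$ up to $O_\tau(\rho)$. Summing the increments of the path gives
$$(Q,B)=(2\tau I,2\tau I)+(T,B^\sharp)+O_\tau(\rho).$$
So $\mathfrak s$ is a $\delta$-solution with $\delta\lesssim\tau$. Summing (20) gives
$$kV_k(\xi_k)=kV_0(Q,B)-\frac k2\operatorname{tr}(AB^\sharp)+O_\tau(k\rho).$$
Here $kV_0(Q,B)=\mathbb E\sum_i\ell_i(f_i)+\frac k2\operatorname{tr}(QS)$, and $\operatorname{tr}S\lesssim1$ by Lemma 3. Hence $|kV_k(\xi_k)-J_\ell(\mathfrak s)|\lesssim n\tau$.

Finally, apply Lemma 3 in both orders to $\mathfrak s$ and the exact solution. We conclude that
$$\big|kV_k(2\tau I,2\tau I)-n\mathcal E^*_{\rm train}\big|\lesssim n\sqrt\tau.\tag{21}$$

### C.4 Final Steps

It remains to compare $V_k(2\tau I,2\tau I)$ with $V_k(0,0)=\frac nk\mathbb E\,\mathcal E_{\rm train}$. Since $0\preceq R\preceq LI$, setting $B=0$ changes $kV_k$ by $\lesssim n\tau$. By convexity and (7),
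$$0\le kV_k(0,0)-kV_k(2\tau I,0)\le\tau\,\mathbb E\,\alpha^\top K_I\alpha,$$
where $\alpha$ belongs to the original problem.

Add an independent block $\Phi_{k+1}$, keeping the normalization $k^{-1/2}$, and call the new dual vector $\alpha^+$. Then $\alpha^+$ is the dual vector of the old kernel at $g=\Phi_{k+1}\Phi_{k+1}^\top\alpha^+/k$. Since $\alpha$ is $L$-Lipschitz in $g$,
$$|\Phi_{k+1}^\top\alpha|\le(1+LZ/k)\,|\Phi_{k+1}^\top\alpha^+|,\qquad Z=\max_{j\le k+1}\|\Phi_j\|_F^2.$$
Gaussian concentration and Lemma 1(a),(b) give $\mathbb EZ^2\lesssim n^2$. By (5), $\frac1k\sum_{j\le k+1}|\Phi_j^\top\alpha^+|^2\le4Ln$. Exchangeability of the blocks therefore yields
$$\mathbb E\,\alpha^\top K_I\alpha=\mathbb E|\Phi_{k+1}^\top\alpha|^2\lesssim n.$$
Together with (21) and the variance bound of Lemma 4, this proves the theorem. The features entered only through Lemma 1, so the proof also covers the Gaussian model. ∎

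## Appendix D. Proof of Theorem 3

In this appendix, constants may also depend on $L$ and $\chi$. For small $c_0$ we have $P\le k$.

### D.1 Two Auxiliary Problems

Define $\psi(\cdot,y)$ by $\psi'=\tanh\ell'$ and $\inf\psi=0$. It is 1-Lipschitz and satisfies
$$0\le\psi\le\ell,\qquad0<\psi''\le L,\qquad|\psi'''|\le3L\psi''.$$
On bounded intervals, $\ell''$ and $\psi''$ are bounded below uniformly in $y$.

By uniform approximation, we may assume that $\chi$ has three bounded derivatives in its first argument, all vanishing outside some interval $[-r_0,r_0]$. After adding a constant and rescaling, we may also assume $0\le\chi\le1$ and $|\chi''|,|\chi'''|\le\psi''/2$. Then $\psi$ and $\psi+\chi$ satisfy A2 with constant $7L$.

Draw a second, independent sample of size $n$. Write $\mathsf P$ and $\mathsf P'$ for averages over the first and second samples. In *problem $a$*, for $a\in\{0,1\}$, the first sample keeps its losses and the second receives the loss $s(\psi+a\chi)$. Let $\hat f^a$ and $f_*^a$ be the predictors of the network and of the kernel model. Let $\hat J^a$ and $J_*^a$ be their unnormalized training errors.

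If $c_0$ is small, Theorem 2 lets us choose $s=s_n\to0$ so that $\hat J^a-J_*^a=o_P(sn)$. Optimality for the network, and Lemma 3 for the kernel model, give
$$\mathsf P'\chi(\hat f^1)\le\frac{\hat J^1-\hat J^0}{sn}\le\mathsf P'\chi(\hat f^0),\qquad\mathbb E_g\mathsf P'\chi(f_*^1)\le\frac{J_*^1-J_*^0}{sn}\le\mathbb E_g\mathsf P'\chi(f_*^0).\tag{22}$$

We will prove that, for $(f,\tilde f)=(\hat f,\hat f^a)$ and for a suitable coupling of $(f,\tilde f)=(f_*,f_*^a)$,
$$\mathbb E\,\mathsf P'|\chi(\tilde f)-\chi(f)|\to0.\tag{23}$$
This suffices. By independence of the second sample, $\mathsf P'\chi(\hat f)=\mathcal E_{\rm gen}+o_P(1)$ and $\mathbb E_g\mathsf P'\chi(f_*)=\mathcal E^*_{\rm gen}+o_P(1)$. The two quotients in (22) then equal these two errors up to $o_P(1)$, and they also differ from each other by $o_P(1)$.

### D.2 A Common Representation

In both cases we can write $f=\langle\vartheta,\Psi\rangle$ and $\tilde f=\langle\tilde\vartheta,\Psi\rangle$. Here $\Psi$ is a random Hilbert-valued feature map, independent of both samples, with $\mathbb E|\Psi(x)|^4\le C$. Moreover,
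$$\mathbb E|\vartheta|^2\le Cn,\qquad\mathbb E\,\mathsf P\ell(f)\le C,\tag{24}$$
$$\mathbb E\Big[\mathsf P\operatorname{Br}(\tilde f,f)+\frac{|\tilde\vartheta-\vartheta|^2}{6n}\Big]\le s\,\big(1+\mathbb E\,\mathsf P'\psi(f)\big).\tag{25}$$

For the network, take $\Psi=k^{-1/2}(\phi(\cdot;w_j))_j$. Then (24) follows by comparison with $\theta=0$. For (25), expand the original objective around its minimizer and use optimality in problem $a$.

For the kernel model, regard the original problem as having zero losses on the second sample, and use the coupling of Lemma 3. Take
$$\Psi(x)=\Big(\phi(x;\cdot),\ \big(\gamma_b(x)/\sqrt{2P}\big)_{b\le2P}\Big),\qquad\vartheta=\big(\sqrt k\,\theta,\ \sqrt{2P}\,N\big),$$
where the first components are elements of $L^2(w;\mathbb R^P)$ and $N$ is as in (10). Given the data,
$$\mathbb E|\vartheta|^2\le3k\operatorname{tr}B,\qquad\mathbb E|\tilde\vartheta-\vartheta|^2\le3k\,\mathbb E|\tilde\theta-\theta|^2.$$
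Now (24) follows from (12). For (25), use (9) together with $J_{\tilde\ell}(\tilde{\mathfrak s})\le J_{\tilde\ell}(\mathfrak s)$, which is Lemma 3 in the opposite order.

### D.3 Transfer to the Second Sample

Let
$$Z_j=\sup_{|\beta|\le2^j\sqrt n}\big|(\mathsf P'-\mathsf P)\psi(\langle\beta,\Psi\rangle)\big|.$$
Symmetrization and the contraction principle [11, Theorem 4.12] bound its $L^4$ norm by a constant plus a multiple of that of the corresponding linear Rademacher process. Hence $\|Z_j\|_{L^4}\le C2^j$. By (24) and $\psi\le\ell$,
$$\mathbb E\,\mathsf P'\psi(f)\le C+C\sum_{j\ge1}2^j\Pr\big(|\vartheta|>2^{j-1}\sqrt n\big)^{3/4}\le C.$$
The right side of (25) is therefore $O(s)$.

Fix $0<\epsilon<1$ and $r\ge\max(1,r_0)$. Let $[z]$ denote $z$ clipped to $[0,1]$, and let $I(f,\tilde f)$ be the interval with endpoints $f$ and $\tilde f$. Define
$$\Gamma=\min\Big\{\Big[\frac{2|\tilde f-f|}{\epsilon}-1\Big],\ \Big[2-\frac{\operatorname{dist}(0,I(f,\tilde f))}{r}\Big]\Big\}.$$
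Since $\chi$ is constant on each side of $[-r_0,r_0]$, we have $|\chi(\tilde f)-\chi(f)|\le C\epsilon+\Gamma$.

If $\Gamma>0$, then $I(f,\tilde f)$ contains an interval of length $\epsilon/2$ inside $[-2r-1,2r+1]$. In that case $\operatorname{Br}(\tilde f,f)\ge c(r,\epsilon)>0$. Thus (25) gives $\mathbb E\,\mathsf P\Gamma\to0$.

As a function of $(f,\tilde f-f)$, $\Gamma$ is $1/r$-Lipschitz in the first argument and $2/\epsilon$-Lipschitz in the second. By (24) and (25), outside an event of probability $C/r+C\sqrt s$ we have
$$|\vartheta|\le\sqrt{rn},\qquad|\tilde\vartheta-\vartheta|\le s^{1/4}\sqrt n.$$
The vector contraction inequality [15] states that composing a vector-valued class with 1-Lipschitz functions gives Rademacher complexity at most $\sqrt2$ times the sum of the complexities of its coordinate classes. Apply it on these two balls, after rescaling the coordinates and symmetrizing. We obtain
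$$\mathbb E\,|(\mathsf P'-\mathsf P)\Gamma|\le C\Big(r^{-1/2}+\frac{s^{1/4}}\epsilon+n^{-1/2}\Big).$$
Letting $n\to\infty$, then $r\to\infty$ and $\epsilon\to0$, proves (23). The same argument applies to the Gaussian model, with its features in $\Psi$. ∎
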